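# Does Competition Buy the Right Storage? A Welfare Bound for Any Number of Renewable Energy Suppliers in a Pay-as-Bid Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang, Huang and Lin proposed a three-stage game in which renewable energy suppliers decide on storage, bid in a day-ahead market, and pay a penalty for shortfalls. We ask whether this competition produces the right investment, for any number of heterogeneous suppliers with arbitrary finite menus of storage options. As in their model, information is complete, hours are cleared separately, and suppliers offer their weakly dominant quantities. In measuring welfare, we equate the penalty with the cost of reserves and the price cap $\bar p$ with the grid price.

If no offer can exceed $b$, we prove that every equilibrium, pure or mixed, loses at most $9\bar pb+J$ per hour. Here $J$ is the average integral of demand over the prices at which supply and demand differ by less than $b$. This term is bounded independently of the number of suppliers if load is evenly spread or demand is elastic. The same holds in the original model, with bounded densities and a fixed penalty, if mean generation differs from demand by a fixed fraction. Both terms of the bound are necessary. With a high penalty, or with mean generation equal to demand, the loss can be proportional to the size of the market. We also show that the investment stage can reproduce any two-action game to any accuracy, up to scale and additive constants. In particular, it need not have a pure equilibrium, which settles a question left open by Zhao et al.

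## I. Introduction

### A. Background and motivation

A renewable energy supplier that sells a day ahead must pay for any energy it fails to deliver. Storage lowers this risk, but it also changes how hard the suppliers compete. Zhao, Wang, Huang and Lin [1] studied this trade-off for two suppliers, each of which either smooths its output completely or does not invest. They found that uncertainty and high penalties can raise profits, and that an investor can gain less than its rival.

For more suppliers, their conclusions about who invests concern very high storage costs and very high or very low demand. They leave open the rest of the oligopoly case, the choice of storage size, and the existence of a pure investment equilibrium among heterogeneous suppliers.

The obstacle is the bidding stage. It is a Bertrand–Edgeworth game with convex costs, and its equilibria are usually mixed. Even with constant marginal costs, the equilibria of such oligopolies have an intricate structure [2]. Nor can one assume that a large market behaves competitively. When firms choose capacities and then prices against a fixed demand, equilibria can be arbitrarily inefficient however many firms there are [3]. We therefore ask *when price competition among renewable energy suppliers buys the storage that a planner would buy, and how large the error can be.*

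### B. Main results and contributions

We answer this question for all equilibria at once, under the assumptions of Section II. Let $n$ be the number of suppliers, $\lambda$ the penalty price, and $b$ a bound on the offer of one supplier.

- First, *the welfare loss is controlled by the size and the price impact of a single supplier* (Theorem 2). It is at most $9\bar pb$ plus the expected price impact $J$. The same quantity bounds the total cost of departures from the competitive investment rule. The generation laws need no symmetry or smoothness.
- Second, *variation in load, randomness in generation, and elasticity of demand can each keep the price impact bounded* (Proposition 4). For example, suppose that among hours with the same generation laws, load is spread over a two-to-one range in equal steps of at most $b$. Then the loss is at most $15\bar pb$ for every $n$, every penalty and every storage menu.
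- Third, *both terms are needed* (Theorems 4 and 5). For hour-independent costs, we determine the worst-case loss of each load profile up to a factor that depends only on its load factor. In an instance of the model of [1] with uniform generation, the worst-case loss has order $\min\{n,\lambda/\bar p\}\,\bar pb$. A high penalty can thus cancel the effect of adding competitors.
- Fourth, *the investment game has no special strategic structure* (Theorem 3). With suitable generation laws, the model of [1] approximates every two-action game, including games with no pure equilibrium.

The main technical step is Theorem 1. In every mixed price equilibrium, the expected demand still unserved at a markup $\theta$ above a benchmark price is at most $b(5+4\ln(\bar p/\theta))$. The benchmark is the price at which supply exceeds demand by $b$. The proof does not require solving for the equilibrium.

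Earlier limit theorems for Bertrand–Edgeworth markets treat given capacities with a common constant marginal cost [4], [5], or approximate pure equilibria under convex costs [6]. Capacity choice followed by pricing has been studied mostly for two firms [7]–[9]. The entry model of [10] exhibits a competitive equilibrium in a large market. For pay-as-bid markets with fixed capacities and constant marginal costs, [11] bounds the supports of mixed equilibria. For the bidding game of [1], it is shown in [12] that duopoly prices are at least competitive. Large pay-as-bid auctions with private values are asymptotically efficient [13], [14], but those models have no investment stage. The welfare bounds for strategic storage in [15] concern quantity decisions against a given price function. To our knowledge, none of this work bounds the loss of all equilibria when heterogeneous firms with convex costs invest and then set prices.

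We borrow three ideas. Examining the top of the price supports is a classical device, used for example in [7]. Our Stage I argument is a deviation argument of the smoothness type [16], [17], guided by the principle that agents without price impact invest efficiently [18]. Our worst-case examples adapt the mechanism of [3], in which a costly incumbent keeps out a cheaper rival.

Sections II and III give the model. Sections IV–VI treat the three stages in reverse order, and Section VII gives the lower bounds. Section VIII concludes. All proofs are in the Appendix.

## II. System Model

### A. Timescale

The investment horizon consists of hours $t=1,\dots,T$, and $\mathbb E_t$ denotes the average over them. Suppliers invest once, and a separate market is cleared for each hour. We drop the index $t$ when we discuss a single hour.

### B. Suppliers and storage investment

Supplier $i\in\{1,\dots,n\}$ chooses an option $\varphi_i$ from a finite menu, at an hourly cost $C_i(\varphi_i)\ge0$. The option determines the cost $c_i^t(x;\varphi_i)$ of committing $x\ge0$ units in hour $t$. This function is convex, nonnegative, and zero at $x=0$.

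For example, a battery of any size, run by a rule fixed in advance, delivers some random energy $Y_i^t\ge 0$. Its cost function is $c_i^t(x)=\lambda\,\mathbb E(x-Y_i^t)^+$, where $\lambda>\bar p$. Options may also differ in generation capacity.

The *supply curve* $s_i(p)$ is the largest maximizer of $px-c_i(x)$. It is nondecreasing and right-continuous.

**Assumption 1.** *For every supplier, option and hour, $s_i(p)$ exists and is at most $b$ for $p\in[0,\bar p]$.*

When demand $z$ is available at price $p$, the best sale is $\min\{s_i(p),z\}$. By the envelope theorem, the resulting revenue, net of the commitment cost, is

$$u_i(p,z)=\int_0^p\min\{s_i(q),z\}\,dq. \tag{1}$$

We write $L_i(p)=\int_0^ps_i(q)\,dq=\max_x\{px-c_i(x)\}$. This function is convex, and $L_i(0)=0$.

### C. Consumers

Demand $D^t(p)\ge0$ is continuous and nonincreasing on $[0,\bar p]$. It is *inelastic* if it does not depend on $p$. The value of $z$ units, and the consumers' surplus at a single price $p$, are

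$$U(z)=\int_0^{\bar p}\min\{D(q),z\}\,dq,\qquad B(p)=\int_p^{\bar p}D(q)\,dq.$$

The function $B$ is convex, and $U(z)-pz\le B(p)$.

### D. Two-settlement local energy market

In the day-ahead market, supplier $i$ bids a price $p_i\in[0,\bar p]$ and a quantity $y_i$. Each supplier is paid its own price. Offers are considered in order of price. Ties are ordered by an arbitrary lottery, which may depend on the bids.

**Assumption 2.** *The chosen options, the cost functions and the demand are known when suppliers bid. Each supplier offers $y_i=s_i(p_i)$.*

This quantity is the weakly dominant one of [1, Theorem 1].

**Assumption 3.** *The commitment costs are real costs, and local energy is valued by $U$.*

In the terms of [1], the penalty equals the cost of reserves and the cap is set at the grid price. The hourly welfare of options $\boldsymbol\varphi$ and sales $(x_i^t)$ is then

$$\mathbb E_t\Big[U^t\Big(\sum_ix_i^t\Big)-\sum_ic_i^t(x_i^t;\varphi_i)\Big]-\sum_iC_i(\varphi_i). \tag{2}$$

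Its maximum over all options and sales is $W^*$. Assumptions 1–3 hold throughout.

### E. The binary model

We call the model of [1] the *binary model*. Demand is inelastic and positive. Generation $X_i^t$ has mean $\mu_i^t$, a density $f_i^t$, and a distribution function $F_i^t$ that increases strictly on its support $[0,\bar X_i^t]$. There are two options.

- Option $0$ is free and delivers $X_i^t$, so $s_i(p)=F_i^{-1}(p/\lambda)$.
- Option $1$ costs $C_i$ and delivers $\mu_i^t$, so $s_i(p)=\mu_i$.

## III. Three-Stage Game-Theoretic Model

**Stage III.** Consumers maximize their surplus $U(\sum_ix_i)-\sum_ip_ix_i$ subject to $0\le x_i\le y_i$.

**Stage II.** Given $\boldsymbol\varphi$, suppliers choose prices simultaneously. Supplier $i$ earns the revenue $p_ix_i-c_i(x_i)=u_i(p_i,x_i)$.

**Definition 1 (price equilibrium).** *A price equilibrium is a profile of independent random prices from which no supplier gains by deviating. The expected revenue of supplier $i$ is denoted $\pi_i$.*

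**Stage I.** Suppliers choose options simultaneously. Select any price equilibrium for each hour and each profile $\boldsymbol\varphi$. The profit of supplier $i$ is $\Pi_i(\boldsymbol\varphi)=\mathbb E_t\,\pi_i^t(\boldsymbol\varphi)-C_i(\varphi_i)$.

**Definition 2 (storage-investment equilibrium).** *A storage-investment equilibrium is such a selection together with a distribution $\nu$ on profiles that satisfies*

$$\mathbb E_\nu\Pi_i(\boldsymbol\varphi)\ge\mathbb E_\nu\Pi_i(\varphi_i',\boldsymbol\varphi_{-i})\quad\text{for all }i\text{ and }\varphi_i'.$$

*Its welfare $W$ is the expectation of (2). Its loss is $W^*-W$.*

This covers every subgame perfect equilibrium, pure or mixed. It also allows correlation in Stage I.

## IV. Solution of Stage III

Write $k\prec i$ if offer $k$ is considered before offer $i$. Let $Z(p)=\sum_iy_i\mathbf 1\{p_i\le p\}$.

**Proposition 1 (optimal purchase).** *The purchases*

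$$x_i=\min\Big\{y_i,\Big(D(p_i)-\sum_{k\prec i}y_k\Big)^+\Big\} \tag{3}$$

*are optimal. They give consumers the surplus $\int_0^{\bar p}\min\{D(p),Z(p)\}\,dp$.*

Consumers use (3) from now on. For inelastic demand, this is the rule of [1, Proposition 1].

## V. Equilibrium Analysis of Stage II

### A. Existence

**Proposition 2 (existence).** *Suppose that all supply curves are continuous. Suppose also that ties are ordered uniformly at random among the orders that maximize total revenue. Then a price equilibrium exists in every subgame, and a storage-investment equilibrium exists.*

This is the tie rule of [1], where existence is also derived from [19]. Our upper bounds need neither continuity nor this tie rule.

### B. Bounds on equilibrium revenues

Let $S=\sum_is_i$. We define three prices, with suprema taken over $[0,\bar p]$ and $\sup\emptyset=0$:

$$\begin{aligned}p^-&=\sup\{p:S(p)\le D(p)-b\},\\ p^c&=\sup\{p:S(p)\le D(p)\},\\ p^+&=\sup\{p:S(p)<D(p)+b\}.\end{aligned}$$

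Then $p^-\le p^c\le p^+$. The price $p^c$ is the highest competitive price. Above $p^+$, supply covers demand even after any one supplier is removed.

**Lemma 1 (the highest bidder).** *Fix a price equilibrium, a set $N$ of suppliers and a price $q$. Suppose that some member of $N$ bids above $q$ with positive probability. Then some $j\in N$ satisfies*

$$\pi_j\le\mathbb E\,u_j\Big(\bar p,\Big(D(q)-\sum_{k\in N\setminus\{j\}}s_k(\min\{p_k,q\})-\sum_{k\notin N}y_k\mathbf 1\{p_k\le q\}\Big)^+\Big).$$

Lemma 1 says that some member of the group earns no more than it would if it were always served last in the group.

**Proposition 3 (revenue bounds).** *In every price equilibrium:*

1. *Every supplier has $\pi_i\ge L_i(p^c)$. If $\pi_i>0$, then $p_i\ge p^c$ almost surely.*
2. *If $p^+<\bar p$, then some supplier $j$ has $s_j(p^+)>0$ and $\pi_j\le L_j(p^+)$.*

### C. Demand left at high prices

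Proposition 3 limits the revenue of only one supplier, and bids can range far above $p^+$. The next theorem controls the whole market.

**Theorem 1 (demand left at high prices).** *In every price equilibrium, and for every $p\in(p^+,\bar p]$,*

$$\mathbb E\big(D(p)-Z(p)\big)^+\le b\Big(5+4\ln\frac{\bar p}{p-p^+}\Big). \tag{4}$$

*Consequently, the consumers' expected surplus $\mathrm{CS}$ satisfies*

$$B(p^+)-9\bar pb\le\mathrm{CS}\le B(p^c). \tag{5}$$

Independent mixing by $n$ suppliers might be expected to leave an imbalance of order $b\sqrt n$. Theorem 1 shows that equilibrium rules this out. If low bids carry much extra supply, the highest bidder almost never sells, and it would rather bid low. If they carry little extra supply while many suppliers bid high, then raising a low bid is almost riskless. Both effects are exponentially strong, which gives the logarithm in (4).

## VI. Equilibrium Analysis of Stage I

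### A. Efficiency of storage investment

The *price impact* in an hour, under a profile $\boldsymbol\varphi$, is

$$J(\boldsymbol\varphi)=\int_0^{\bar p}D(p)\,\mathbf 1\{|S(p)-D(p)|<b\}\,dp=B(p^-)-B(p^+). \tag{6}$$

For hourly prices $\mathbf p\in[0,\bar p]^T$, the profits of a price taker are

$$G_i(\varphi_i,\mathbf p)=\mathbb E_tL_i^t(p^t;\varphi_i)-C_i(\varphi_i),\qquad G_i(\mathbf p)=\max_{\varphi_i}G_i(\varphi_i,\mathbf p).$$

*Long-run competitive prices* $\mathbf p^*$ are minimizers of the convex function

$$\Phi(\mathbf p)=\sum_iG_i(\mathbf p)+\mathbb E_tB^t(p^t),$$

which is the dual of the planner's problem.

**Theorem 2 (efficiency of storage investment).** *Consider any storage-investment equilibrium, and let*

$$\Gamma=9\bar pb+\mathbb E_\nu\mathbb E_tJ^t(\boldsymbol\varphi).$$

1. *The loss is at most $\Gamma$.*
2. *For any long-run competitive prices $\mathbf p^*$,*
$$\sum_i\mathbb E_\nu\big[G_i(\mathbf p^*)-G_i(\varphi_i,\mathbf p^*)\big]\le\Gamma.$$
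3. *There are prices $\hat{\mathbf p}$ with $\Phi(\hat{\mathbf p})\le\Phi(\mathbf p^*)+\Gamma$ such that the differences $\mathbb E_\nu\Pi_i-G_i(\hat{\mathbf p})$ are nonnegative and sum to at most $\Gamma$.*

Part 2 tells us who invests. In the binary model, a price taker gains from storage when $C_i$ is below

$$C_i^*=\mathbb E_t\Big[p^{*t}\mu_i^t-\lambda\int_0^{(F_i^t)^{-1}(p^{*t}/\lambda)}xf_i^t(x)\,dx\Big].$$

The expected sum of $|C_i-C_i^*|$ over the suppliers that violate this rule is at most $\Gamma$. The threshold of [1, Proposition 15], obtained for demand so high that suppliers do not compete, is the case $p^{*t}=\bar p$.

Part 3 limits the advantages of investors and free riders observed in [1]. Suppliers with the same menu have the same benchmark profit, and all gains over the benchmarks add up to at most $\Gamma$.

### B. Impact of load, generation and demand elasticity

**Proposition 4 (bounds on the price impact).** *The following hold for every profile $\boldsymbol\varphi$.*

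1. *Suppose that demand is inelastic. Partition the hours into types $m$, so that hours of the same type have the same cost functions. Then $\mathbb E_tJ^t\le\bar pQ$, where*
$$Q=\frac1T\sum_m\max_{x\in\mathbb R}\sum_{t\in m}D^t\,\mathbf 1\{|D^t-x|<b\}. \tag{7}$$
*If the demands of each type run from some $D_m$ to $2D_m$ in equal steps of at most $b$, then $Q\le6b$.*
2. *In the binary model, suppose that all densities in an hour are at most $\bar f$, and that $M=\sum_i\mu_i\ne D$. Then in that hour*
$$J\le\frac{4\lambda\bar fb^2D}{|D-M|}.$$
3. *Suppose that $D(p)-D(p')\ge\varepsilon D(0)(p'-p)/\bar p$ for some $\varepsilon>0$ and all $p<p'$. Then $J\le2\bar pb/\varepsilon$.*

None of these bounds involves $n$. If one of them stays bounded while $W^*$ grows in proportion to $n$, with $\bar p$ and $b$ fixed, every equilibrium attains a fraction $1-O(1/n)$ of the optimum.

Part 2 reveals a second role for uncertainty. In the duopoly of [1], it softens competition. In a large market, it makes the supply of non-investors responsive to price, so no single investment moves the price much.

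### C. Existence of a pure storage-investment equilibrium

**Theorem 3 (every two-action game arises).** *Let $n\ge2$, $\lambda>\bar p$ and $\epsilon\in(0,1)$. Let $v_1,\dots,v_n:\{0,1\}^n\to[0,1]$ be arbitrary. There are a binary model with $n2^n$ hours, a scale $\alpha>0$ and constants $K_i$ such that, for every selection of price equilibria,*

$$\big|\Pi_i(\boldsymbol\varphi)-K_i-\alpha v_i(\boldsymbol\varphi)\big|\le\alpha\epsilon\quad\text{for all }i\text{ and }\boldsymbol\varphi.$$

Take matching pennies and $\epsilon<1/2$. We obtain two heterogeneous suppliers with no pure storage-investment equilibrium, which answers the question raised in [1, Section VI-B]. This is also why Theorem 2 must cover mixed investment.

## VII. Characterization of the Worst-Case Loss

The examples in this section use the tie rule of Proposition 2. We first show that the price impact causes real losses.

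**Theorem 4 (worst-case loss).**

1. *Fix $\bar p$, $b$ and positive inelastic demands $D^1,\dots,D^T$. Let $Q$ be given by (7) with a single type. Over all markets with hour-independent cost functions, and all their equilibria, the supremum of the loss lies between $\bar pQ/4$ and $\bar p(Q+9b)$. If demand is a constant integer multiple of $b$, the supremum is at least $\bar pQ$. The lower bounds are approached in the binary model with large $\lambda$.*
2. *Let $\bar p=b=1$ and $\lambda\ge8$, and let $n$ be a multiple of four. Consider the one-hour binary model with $D=n/2$ and generation uniform on $[0,2]$. Over all storage costs and equilibria, the supremum of the loss lies between $\min\{n,\lambda\}/20$ and $4\min\{n,\lambda\}$.*
3. *Let $\bar p=1$ and $\lambda=3/2$. There are two fixed kinds of supplier, with bounded densities and mean generation one, with the following property. For every even $n$, the one-hour binary model with $n/2$ suppliers of each kind and $D=n$ has an equilibrium in which everyone invests, consumers pay the cap, and the loss is at least $n/48$.*

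In part 1, suppose that peak demand is at least $2b$, and let $\ell$ be the load factor, that is, average demand divided by peak demand. Averaging (7) over $x\in[-b,\max_tD^t+b]$ gives $Q\ge\ell b$. The worst-case loss is therefore between $\bar pQ/4$ and $(1+9/\ell)\bar pQ$. The constant-demand case shows that the coefficient of $J$ in Theorem 2 cannot be lowered.

Part 3 shows that the exception $D=M$ in Proposition 4 is real. When mean generation exactly meets demand, universal storage can be both stable and wasteful, at any market size.

We next show that the bidding itself causes a loss that does not vanish.

**Theorem 5 (a loss in every price equilibrium).** *Let $\bar p=b=1$. Consider one hour with fixed options, inelastic demand and continuous supply curves. Suppose that $0<p^c<1$ and that $s_i(p^c)\ge w>0$ for all $i$. Put $\kappa=(1-p^c)w^2$ and $\Delta=w(1-e^{-\kappa/8})^2$, and suppose that $p^+-p^c\le\kappa/2$. Then every price equilibrium falls short of the optimal welfare for these options by at least*

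$$\int_0^{p^c}\Big(\Delta-\max_i\,[s_i(p^c)-s_i(q)]\Big)^+dq.$$

For example, take $n\ge16$ suppliers without storage, generation uniform on $[0,2]$, $\lambda=2$ and $D=n/2$. Then $p^c=w=1/2$ and $J=1$. Every equilibrium loses between $\Delta^2/2$ and $10$, so the relative loss has exact order $1/n$.

Now replace these supply curves by one that rises linearly from $1/2-1/n$ to $1/2+1/n$ on a very short interval centered at $1/2$, and is constant elsewhere. Then $J$ is arbitrarily small, while the loss is at least $(\Delta-1/n)/2$. Hence a term of order $\bar pb$ is necessary in Theorem 2. We do not claim that the constant $9$ is optimal.

## VIII. Conclusion

We have bounded the welfare loss of every equilibrium of the three-stage storage game by nine times the largest revenue of one supplier, plus the price impact of one supplier. Competition among small suppliers therefore buys nearly the right storage whenever the price impact is small. High penalties and exactly balanced supply can prevent this.

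The bound is informative only when demand is well above $9b$, so it does not describe the duopoly. It does not cover private forecasts, or batteries whose state of charge responds to earlier sales.

## Appendix

Sections IX, X and XI prove the results on Stages III, II and I. Section XII proves the lower bounds.

## IX. Appendix: Proofs of Stage III

For feasible purchases, let $X=\sum_ix_i$ and $X(q)=\sum_ix_i\mathbf 1\{p_i\le q\}$. The surplus equals

$$\int_0^{\bar p}\big[\min\{D(q),X\}-X+X(q)\big]\,dq.$$

The integrand is at most $D(q)$, and it is at most $X(q)\le Z(q)$. We show that (3) attains $\min\{D(q),Z(q)\}$ for every $q$. Under (3), a positive sale implies that all earlier offers are fully accepted.

If a supplier priced above $q$ sells, then $X(q)=Z(q)$ and $X\le D(q)$. The integrand is then $Z(q)$.

Otherwise the integrand is $\min\{D(q),X\}$. If all offers priced at most $q$ are fully accepted, then $X=Z(q)$. If not, the first offer $i$ that is not fully accepted gives $X\ge D(p_i)\ge D(q)$. This proves Proposition 1. ∎

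## X. Appendix: Proofs of Stage II

Almost every bid of supplier $i$ earns $\pi_i$ in expectation, and a bid $p$ earns at most $L_i(p)$. Hence

$$L_i(p_i)\ge\pi_i\quad\text{almost surely}. \tag{8}$$

### A. Proof of Proposition 2

We use the following case of [19, Theorem 5]. A game with bounded payoffs and strategy sets $[0,\bar p]$ has a mixed equilibrium if:

- each payoff is continuous except where that player's action equals another player's action;
- the sum of the payoffs is upper semicontinuous;
- each payoff is at most its lower limit from the left in the player's own action, or from the right at $0$.

For each fixed order, (3) gives revenues that are continuous in the bids. This gives the first condition. Total revenue is the maximum of these continuous totals over the orders consistent with the bids. Each order is consistent on a closed set, which gives the second condition. Undercutting slightly wins all ties. A zero bid earns zero, and all revenues are nonnegative. This gives the third condition.

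After a selection is fixed, Stage I is a finite game and has a Nash equilibrium. ∎

### B. Proof of Lemma 1

Let $R_k(p)=(D(p)-\sum_{l\ne k}y_l\mathbf 1\{p_l<p\})^+$. This is the demand that reaches $k$ at price $p$ if it wins all ties. It is left-continuous in $p$ and independent of $p_k$.

A bid $p'<p$ leaves $k$ a demand of at least $R_k(p)$. Letting $p'\uparrow p$ gives $\pi_k\ge\mathbb E\,u_k(p,R_k(p))$ for all $p>0$, and this is trivial for $p=0$. The realized revenue is at most $u_k(p_k,R_k(p_k))$ and has mean $\pi_k$. Therefore

$$u_k(p_k,x_k)=u_k(p_k,R_k(p_k))\quad\text{almost surely, for all }k. \tag{9}$$

Let $\tau>q$ be the highest point in the price supports of the members of $N$. Let $A_j$ be the second argument of $u_j$ in the lemma. It does not depend on $p_j$.

*Case 1: no member of $N$ has an atom at $\tau$.* Choose $j\in N$ with $\tau$ in its support. By (9), there are prices $p\uparrow\tau$ with $\pi_j=\mathbb E\,u_j(p,R_j(p))$. Bounded convergence gives $\pi_j=\mathbb E\,u_j(\tau,R_j(\tau))$. All members of $N$ bid below $\tau$ almost surely, so $R_j(\tau)\le A_j$. The claim follows.

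*Case 2: some $j\in N$ has an atom at $\tau$.* Condition on $p_j=\tau$. Let $\mathcal K$ be the set of other suppliers that bid $\tau$, and put

$$\rho=\Big(D(\tau)-\sum_ly_l\mathbf 1\{p_l<\tau\}\Big)^+.$$

By (1), $u_k(\tau,\cdot)$ is strictly increasing on $[0,s_k(q)]$. Thus (9) gives $x_k\ge\min\{s_k(q),\rho\}$ for $k\in\mathcal K$. Total sales at price $\tau$ are at most $\rho$, so

$$x_j\le\rho-\sum_{k\in\mathcal K}\min\{s_k(q),\rho\}\le\Big(\rho-\sum_{k\in\mathcal K}s_k(q)\Big)^+\le A_j.$$

Hence $\pi_j=\mathbb E[u_j(\tau,x_j)\mid p_j=\tau]\le\mathbb E\,u_j(\bar p,A_j)$. ∎

### C. Proof of Proposition 3

*Part 1.* If $p<p^c$, then $S(p)\le D(p)$. A supplier that bids $p$ sells its whole offer, because each supplier $k$ ahead of it offers at most $s_k(p)$. Letting $p\uparrow p^c$ gives $\pi_i\ge L_i(p^c)$, which is trivial if $p^c=0$. The function $L_i$ is strictly increasing wherever it is positive. So (8) gives $p_i\ge p^c$ when $\pi_i>0$.

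*Part 2.* By right-continuity, $S(p^+)\ge D(p^+)+b$. Thus $N=\{k:s_k(p^+)>0\}$ is nonempty. Suppose that $\pi_k>L_k(p^+)$ for all $k\in N$. By (8), all members of $N$ bid above $p^+$. For each $j\in N$,

$$\sum_{k\in N\setminus\{j\}}s_k(p^+)\ge S(p^+)-b\ge D(p^+).$$

Lemma 1 with $q=p^+$ then gives $\pi_j=0$ for some $j\in N$, a contradiction. ∎

### D. Proof of Theorem 1

Choose units so that $\bar p=b=1$. Fix $p\in(p^+,1]$, and put

$$\theta=p-p^+,\qquad R=D(p)-Z(p),\qquad\beta=\Pr(R\ge1).$$

If $\beta=0$, then $\mathbb ER^+\le1$ and (4) holds. Assume that $\beta>0$. A supplier that deviates to $p$ faces a demand of at least $R$. Therefore

$$\pi_i\ge\beta L_i(p)\quad\text{for all }i. \tag{10}$$

*Step 1: a decomposition of $R$.* Since $p^c<1$, right-continuity gives $S(p^c)\ge D(p^c)$. Choose $w_i\in[0,s_i(p^c)]$ with $\sum_iw_i=D(p^c)$. By (10),

$$\pi_i\ge\beta(p-p^c)w_i\ge\beta\theta w_i. \tag{11}$$

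Proposition 3 now gives $y_i\ge w_i$ almost surely. Define

$$H_i=w_i\mathbf 1\{p_i>p\},\qquad V_i=(y_i-w_i)\mathbf 1\{p_i\le p\},\qquad d=D(p^c)-D(p)\ge0.$$

The pairs $(H_i,V_i)$ are independent. Each lies in $[0,1]^2$ and has at most one nonzero coordinate. With $H=\sum_iH_i$ and $V=\sum_iV_i$,

$$R=H-V-d.$$

Put $h=\mathbb EH$ and $v=d+\mathbb EV$.

*Step 2: a bid at $p$ must carry some risk.* Take the supplier $j$ from part 2 of Proposition 3. It has $L_j(p)>0$. By (10) and convexity,

$$\beta L_j(p)\le L_j(p^+)\le\frac{p^+}{p}L_j(p).$$

Hence

$$\Pr(R<1)=1-\beta\ge\theta. \tag{12}$$

*Step 3: the extra supply is small.* Let $N=\{i:w_i>0\}$. Since $R\le H$ and $\beta>0$, some member of $N$ bids above $p$ with positive probability. Apply Lemma 1 with $q=p$. Each supplier $k\ne j$ contributes at least $w_k+V_k$ to the sums in that lemma. Using $u_j(1,z)\le z$ and $w_j\le1$, we obtain

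$$\pi_j\le\mathbb E\Big(w_j-d-\sum_{k\ne j}V_k\Big)^+\le w_j\,\mathbb E\Big(1-d-\sum_{k\ne j}V_k\Big)^+\le w_je^{-d}\prod_{k\ne j}(1-\mathbb EV_k)\le w_je^{1-v}.$$

The third inequality uses independence and $(1-a-a')^+\le(1-a)^+(1-a')^+$ for $a,a'\ge0$. Since $w_j>0$, comparison with (11) gives

$$v\le1+\ln\frac1{\beta\theta}. \tag{13}$$

*Step 4: little supply is priced above $p$.* Convexity gives $2^{V_i-H_i}\le1+V_i-H_i/2$. By independence, $\mathbb E\,2^{-R}\le e^{v-h/2}$. Markov's inequality and (12) then give $\theta\le2e^{v-h/2}$. Together with (13), this yields

$$h\le2v+2\ln\frac2\theta\le4+4\ln\frac1{\sqrt\beta}+4\ln\frac1\theta. \tag{14}$$

*Step 5: removing $\beta$.* We have $R^+\le1+(H-1)^+\mathbf 1\{R\ge1\}$. When $H\ge1$,

$$(H-1)^2\le H^2-H\le H^2-\sum_iH_i^2=\sum_{i\ne k}H_iH_k.$$

Thus $\mathbb E[((H-1)^+)^2]\le h^2$. By the Cauchy–Schwarz inequality and (14),

$$\mathbb ER^+\le1+h\sqrt\beta\le1+4\sqrt\beta\Big(1+\ln\frac1{\sqrt\beta}\Big)+4\ln\frac1\theta\le5+4\ln\frac1\theta.$$

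The last step uses $z(1+\ln(1/z))\le1$ on $(0,1]$. This proves (4).

By Proposition 1 and (4),

$$\mathrm{CS}\ge B(p^+)-\int_0^1\Big(5+4\ln\frac1\theta\Big)d\theta=B(p^+)-9.$$

Finally, a supplier with positive supply at some price below $p^c$ has $\pi_i\ge L_i(p^c)>0$, so it never bids below $p^c$. Hence $Z(p)=0$ for $p<p^c$, and $\mathrm{CS}\le B(p^c)$. ∎

## XI. Appendix: Proofs of Stage I

### A. Proof of Theorem 2

Let $\hat p^t=\mathbb E_\nu\,p^{-,t}(\boldsymbol\varphi)$.

Fix a profile $\boldsymbol\varphi$, and let supplier $i$ switch to $\varphi_i'$. In each hour, total supply rises by at most $b$ at every price. The new value of $p^c$ is therefore at least the old value of $p^-$. By Proposition 3, whichever price equilibrium follows,

$$\pi_i^t(\varphi_i',\boldsymbol\varphi_{-i})\ge L_i^t\big(p^{-,t}(\boldsymbol\varphi);\varphi_i'\big).$$

Average over hours and over $\nu$. Jensen's inequality and Definition 2 give

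$$\mathbb E_\nu\Pi_i\ge G_i(\hat{\mathbf p}). \tag{15}$$

Let $\overline{\mathrm{CS}}$ be the consumers' surplus, averaged in the same way. By (5), (6) and the convexity of $B^t$,

$$\overline{\mathrm{CS}}\ge\mathbb E_tB^t(\hat p^t)-\Gamma. \tag{16}$$

Since $W=\overline{\mathrm{CS}}+\sum_i\mathbb E_\nu\Pi_i$, adding these inequalities gives

$$W\ge\Phi(\hat{\mathbf p})-\Gamma\ge\Phi(\mathbf p^*)-\Gamma. \tag{17}$$

On the other hand, $U(z)-pz\le B(p)$ and $px-c_i(x)\le L_i(p)$. So for any prices $\mathbf p$, options $\boldsymbol\varphi$ and sales, the welfare (2) is at most

$$\Phi(\mathbf p)-\sum_i\big[G_i(\mathbf p)-G_i(\varphi_i,\mathbf p)\big]. \tag{18}$$

In particular, $W^*\le\Phi(\mathbf p^*)$, and (17) proves part 1. Taking expectations in (18) at $\mathbf p^*$ and using (17) proves part 2.

For part 3, (17) gives $\Phi(\hat{\mathbf p})\le W+\Gamma\le\Phi(\mathbf p^*)+\Gamma$. Nonnegativity is (15). Finally, $W\le\Phi(\hat{\mathbf p})$ and (16) give

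$$\sum_i\mathbb E_\nu\Pi_i=W-\overline{\mathrm{CS}}\le\sum_iG_i(\hat{\mathbf p})+\Gamma.\qquad∎$$

### B. Proof of Proposition 4

*Part 1.* For fixed $p$, the supply $S(p)$ is the same in all hours of one type. The average of the integrand in (6) is therefore at most $Q$.

Suppose that a type has $r$ hours and step $\sigma=D_m/(r-1)\le b$. An interval of length $2b$ contains at most $2b/\sigma+1\le3b/\sigma$ of its demands. Their sum is at most $6bD_m/\sigma\le6br$. Hence $Q\le6b$.

*Part 2.* Let $n_0$ suppliers have no storage. Then $|S(p)-M|\le n_0b$, and $S$ increases at a rate of at least $n_0/(\lambda\bar f)$.

Suppose that $|D-M|\ge b$ and $J>0$. Then $|D-M|<(n_0+1)b$, so $n_0\ge1$ and $n_0\ge|D-M|/(2b)$. The set of prices in (6) has length at most $2b\lambda\bar f/n_0$, which gives the bound.

Suppose instead that $|D-M|<b$. Any supplier's no-storage curve satisfies $\bar p/\lambda=F_i(s_i(\bar p))\le\bar fb$. The bound then follows from $J\le\bar pD$.

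*Part 3.* If $D(0)=0$, then $J=0$. Otherwise the set of prices in (6) has length at most $2b\bar p/(\varepsilon D(0))$, and the integrand is at most $D(0)$. ∎

### C. Proof of Theorem 3

Normalize $\bar p=1$. Put

$$\delta=\frac\epsilon{8n},\qquad\gamma=\frac\delta{4\lambda},\qquad\eta=\delta\gamma,\qquad\zeta=\frac{\delta\eta}n.$$

We specify two generation laws by their piecewise linear functions $p\mapsto F^{-1}(p/\lambda)$ on $[0,\lambda]$.

- Law $1$ passes through $(0,0)$, $(1,1/2)$ and $(\lambda,\bar X)$, where $\bar X>1$ is chosen to make the mean one.
- Law $0$ passes through $(0,0)$, $(\delta,1-\zeta)$, $(1,1)$ and $(\lambda,1+\zeta)$. Its mean is at most $(1+\zeta)(1-2\gamma)\le1-\gamma$.

Under law $a$, option $a$ gives $s(1)=1$ and $s\ge1-\zeta$ on $[\delta,1]$. The other option gives $s(1)\le1-\gamma$.

For each supplier $i$ and each $\mathbf a\in\{0,1\}^n$, create one hour. Supplier $k$ has law $a_k$ scaled by $m_k$, where $m_i=1$ and $m_k=\delta$ for $k\ne i$. Demand is $\sum_km_k-\eta$. In any price equilibrium of this hour, let $\sigma_k=L_k(1)-\pi_k\ge0$.

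If $\boldsymbol\varphi\ne\mathbf a$, then $S(1)\le D$. By Proposition 3, all $\sigma_k$ vanish.

If $\boldsymbol\varphi=\mathbf a$, supplier $i$ can sell at least $1-\eta$ at the cap. Thus $\sigma_i\le\eta$, and (8) gives $p_i\ge1-2\eta$. Any other supplier sells its whole offer by bidding just below $1-2\eta$. Hence $\sigma_k\le2\delta\eta$ for $k\ne i$. Moreover, by (1),

$$L_k(1)-u_k(p_k,x_k)\ge\int_0^1(s_k(q)-x_k)^+dq\ge(1-\delta)\big((1-\zeta)m_k-x_k\big).$$

Summing and using $\sum_kx_k\le D$ gives $\sum_k\sigma_k\ge(1-\delta)(\eta-n\zeta)\ge(1-2\delta)\eta$. Therefore

$$(1-2n\delta)\eta\le\sigma_i\le\eta.$$

Now multiply all quantities in hour $(i,\mathbf a)$ by $2-v_i(\mathbf a)\in[1,2]$. Revenues scale by the same factor. At profile $\boldsymbol\varphi$, the sum of $\sigma_k$ over all hours differs from $\eta(2-v_k(\boldsymbol\varphi))$ by at most $8n\delta\eta=\epsilon\eta$.

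Let $\Lambda_k(\varphi_k)=\mathbb E_tL_k^t(1;\varphi_k)$, and set $C_k=\Lambda_k(1)-\Lambda_k(0)$. This cost is nonnegative, because $x-\lambda\mathbb E(x-X)^+\le\mathbb EX$ for all $x$. The theorem follows with $\alpha=\eta/T$ and $K_k=\Lambda_k(0)-2\alpha$. ∎

## XII. Appendix: Proofs of the Worst-Case Loss

### A. Proof of Theorem 4

Consider first a binary model in which all suppliers have the same generation law. For each number $k$ of investors and each hour, fix one price equilibrium. Let $a_k$ be the hourly average of the smallest revenue of an investor. Let $z_k$ be the same quantity for non-investors, and put $g_k=a_k-z_{k-1}$.

**Lemma 2 (costly incumbents).** *Suppose that $1\le k\le n/2$ and $g_k>g_{k+1}^+$. Then some storage costs admit a pure storage-investment equilibrium with loss at least $k(g_k-g_{k+1}^+)$.*

*Proof.* Give $k$ suppliers the storage cost $g_k$, and let only them invest. Give the others the cost $g_{k+1}^+$.

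The tie rule is anonymous, so relabeling suppliers preserves price equilibria. After a unilateral deviation, label each hour's equilibrium so that the deviator has the smallest revenue in its new group.

An investor earns at least $a_k-g_k=z_{k-1}$, which is its profit after deviating. A non-investor earns at least $z_k$, and deviating gives $a_{k+1}-g_{k+1}^+\le z_k$. So this is an equilibrium. A planner can exchange the roles of the $k$ investors and $k$ non-investors, which saves $k(g_k-g_{k+1}^+)$. ∎

For parts 1 and 2, let $\bar p=b=1$ and $\lambda\ge2$, and let generation be uniform on $[0,2]$. A non-investor has $s(p)=2p/\lambda$ and $L(1)=1/\lambda$. With $\psi(z)=\min\{1,z^+\}$, we have

$$0\le z_k\le\frac1\lambda,\qquad\mathbb E_t\psi(D^t-k+1)-\frac{2n}\lambda\le a_k\le\mathbb E_t\psi(D^t-k+1). \tag{19}$$

The lower bound on $a_k$ follows by bidding the cap. The upper bound follows from Lemma 1 with $q=0$ and $N$ the set of investors. If all investors bid zero, it is trivial.

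*Part 1.* The upper bound follows from Theorem 2 and Proposition 4.

For the lower bound, note that $D=\sum_{k\ge1}k(1-|D-k|)^+$ for every $D\ge0$. If $|D-x|<1$, only integers with $|k-x|<2$ contribute, and there are at most four of them. Hence some $k\ge1$ satisfies

$$k\,\mathbb E_t(1-|D^t-k|)^+\ge Q/4.$$

Take $n=2k$. Since $\psi(z+1)-\psi(z)=(1-|z|)^+$, (19) gives

$$g_k-g_{k+1}^+\ge\mathbb E_t(1-|D^t-k|)^+-\frac{2n+1}\lambda.$$

Apply Lemma 2 and let $\lambda\to\infty$. If $D^t=k$ in every hour, the same argument gives the lower bound $k=Q$.

*Part 2.* Proposition 4 gives $J\le2\lambda$. Also, $W\ge0$ and $W^*\le n/2$. The loss is therefore at most $\min\{n/2,\,9+2\lambda\}\le4\min\{n,\lambda\}$.

Let $k_0=\lfloor n/2-2n/\lambda\rfloor\ge n/4$. With at most $k_0$ investors, $S(1)\le D$. Thus $g_{k_0}=1-1/\lambda\ge7/8$. By (19), $g_{n/2+1}^+=0$. There are at most $2n/\lambda+2$ steps from $k_0$ to $n/2+1$. So some $k\in[n/4,n/2]$ has

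$$g_k-g_{k+1}^+\ge\frac7{16}\cdot\frac\lambda{n+\lambda}.$$

Lemma 2 gives a loss of at least $\frac7{64}\cdot\frac{n\lambda}{n+\lambda}\ge\min\{n,\lambda\}/20$.

*Part 3.* The two kinds of supplier are as follows. Both have mean generation one.

- Kind A has generation uniform on $[0,2]$ and storage cost $3/8$. Without storage, $s(p)=4p/3$.
- Kind B has density $1$ on $[0,2/3]$, density $1/10$ on $(2/3,4]$, and storage cost $2/3$. Without storage, $s(p)=2p/3$.

If everyone invests, then $S=D$. Each supplier bids the cap and has revenue one. The profits are $5/8$ for kind A and $1/3$ for kind B.

A supplier of kind B that gives up storage earns at most $L(1)=1/3$. Suppose that a supplier $i$ of kind A gives up storage and earns more than $5/8$. By (8), it bids above $9/10$ almost surely. Every other supplier can then earn $9/10$ by bidding $9/10$.

Apply Lemma 1 to the set of all suppliers, with $q=9/10$. Either $\pi_i\le u_i(1,1)=5/8$, or another supplier earns at most $2-s_i(9/10)=4/5$. Both are contradictions. Universal investment is therefore an equilibrium, and its welfare is $23n/48$.

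Without storage, a planner can assign $4/3$ units to each supplier of kind A and $2/3$ units to each supplier of kind B. The commitment costs are $2/3$ and $1/3$, so welfare is $n/2$. The loss is at least $n/48$. ∎

### B. Proof of Theorem 5

Put $w_i=s_i(p^c)$. By continuity, $\sum_iw_i=D$ and $L_i(p^c)>0$. By Proposition 3, the variables $V_i=y_i-w_i$ lie in $[0,1]$. They are independent. For $q\ge p^c$, formula (1) gives

$$u_i(q,z)\ge L_i(p^c)+(q-p^c)w-(w_i-z)^+. \tag{20}$$

We claim that $\sum_{k\ne i}\mathbb EV_k\ge\kappa/4$ for every $i$. Suppose instead that this sum equals $\eta<\kappa/4$ for some $i$, and put $g=(1-p^c)w$.

By bidding the cap, supplier $i$ faces a demand of at least $w_i-\sum_{k\ne i}V_k$. So (20) gives $\pi_i\ge L_i(p^c)+g-\eta$. Since $L_i$ is $1$-Lipschitz, (8) gives $p_i\ge p^c+g-\eta$.

A supplier $j\ne i$ that bids just below this price faces a demand of at least $w_j-\sum_{k\ne i,j}V_k$. Applying (20) again, every supplier $j$, including $i$, has

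$$\pi_j\ge L_j(p^c)+gw-2\eta>L_j(p^c)+\kappa/2\ge L_j(p^+).$$

Since $p^+<1$, this contradicts part 2 of Proposition 3. The claim follows.

Sort the suppliers by decreasing $\mathbb EV_k$, and assign them alternately to two groups. By the claim, the group sums $V'$ and $V''$ each have mean at least $\kappa/8$. They are independent. As in Step 3 of the proof of Theorem 1,

$$\mathbb E\min\{1,V'\}=1-\mathbb E(1-V')^+\ge1-e^{-\kappa/8},$$

and the same holds for $V''$.

Let $l$ be the random supplier whose offer is considered last. It sells $(w_l-\sum_{k\ne l}V_k)^+$. One of the two groups does not contain $l$, so

$$w_l-x_l\ge\min\{w,V',V''\}\ge w\min\{1,V'\}\min\{1,V''\}.$$

Therefore $\mathbb E(w_l-x_l)\ge\Delta$.

All demand is served, because $\sum_iy_i\ge D$. The welfare shortfall relative to the sales $(w_i)$ is thus $\sum_i[L_i(p^c)-p^cx_i+c_i(x_i)]$. Every term is nonnegative, and the term for $l$ equals

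$$\int_0^{p^c}(s_l(q)-x_l)^+dq\ge\int_0^{p^c}\Big(w_l-x_l-\max_i[w_i-s_i(q)]\Big)^+dq.$$

The right side is convex and nondecreasing in $w_l-x_l$. Jensen's inequality completes the proof. ∎
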